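# A CONVERSE OF THE VIABILITY THEOREM FOR SMOOTH CONTROL SYSTEMS, AND SOUSLIN SETS AS SECTIONS OF REACHABLE SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a differential inclusion with convex values, the contingent cone tells which closed sets are viable. We prove a converse. Let $F(t,x)=f(t,x,U)$, where $U$ is compact and $f$ is continuous, and $C^\infty$ in $(t,x)$. Then the viability of closed subsets of space-time can be characterized by a pointwise Borel condition if and only if all the values of $F$ are convex.

Algebraic data do not remove the obstruction. For a certain finite family of polynomial vector fields, the viability of a rational convex polytope is a $\Pi^1_2$-complete problem, although it is decidable for the convexified system. Finally, for each $d$, there is a finite family of nilpotent matrices whose reachable set under measurable switching has every Souslin subset of $[0,1]^d$ as an affine section.

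AMS Subject Classification: 34A60, 49J53, 93B03, 03E15, 03D35

Key Words: contingent cones, viability, nonconvex differential inclusions, reachable sets, Souslin sets

## SIGNIFICANCE AND EXPLANATION

A set of constraints is viable for a system if, from each state that satisfies them, some evolution continues to satisfy them. When the available velocities form a convex set, this can be checked one state at a time: some velocity has to be tangent to the constraints.

For a system that switches between finitely many regimes the test fails, and one may hope to repair it with a finer notion of tangency. We show that no repair is possible for any smooth system with nonconvex velocities, if the constraints may depend on time. The reason is that viability is then logically more complex than every test of this kind.

## Introduction

The viability theorem turns a question about trajectories into a question about directions. Let $F$ associate with each $(t,x)\in\mathbb R^{1+d}$ a nonempty compact subset of $\mathbb R^d$. A closed set $K\subset\mathbb R^{1+d}$ is *viable* if each of its points is the starting point of a local solution to

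$$(1)\qquad x'(t)\in F(t,x(t)),\qquad (t,x(t))\in K .$$

When $F$ is upper semicontinuous with convex values, this is equivalent to

$$(2)\qquad \forall\,p\in K,\quad \exists\,v\in F(p)\ \text{ such that }\ (1,v)\in D_K(p),$$

where $D_K(p)$ is the contingent cone. This goes back to Nagumo [1] for equations, and to Bebernes-Schuur [1] and Haddad [1] for inclusions. Aubin [1, Sections 14 and 15] extended it to trajectories that are monotone with respect to a function $V$ and an integrand $W$ convex in the velocity. For recent work on such conditions, see Bothe [1].

Without constraints, a continuous $F$ needs no convexity to have solutions (Filippov [1]). With constraints, (2) is no longer sufficient (see Aubin-Cellina [1]). There are stronger conditions which are sufficient (Bressan [1]), and there are characterizations of approximate viability (Clarke-Ledyaev-Radulescu [1]). A counterexample to (2) leaves open whether exact viability is characterized by some other condition, using higher-order tangent sets, normals, test functions or a notion not yet invented.

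We settle this for smooth control systems. Call *pointwise criterion* any statement of the form

$$(3)\qquad K\text{ is viable}\iff\forall\,z\in Z,\ (K,z)\in\mathcal B,$$

where $Z$ is a Polish space and $\mathcal B$ is a Borel set. Both may depend on $F$ in any way. Let $F(t,x)=f(t,x,U)$, with $U$ compact metric and $f$ continuous, and $C^\infty$ in $(t,x)$. We prove that

$$(4)\qquad F\text{ has a pointwise criterion}\iff\text{all the values of }F\text{ are convex}$$

(Theorem 4.2). Thus either (2) works or no pointwise criterion does. The same holds for every continuous $F$ when $d=1$; in particular, there is no criterion for $x'=\pm1$. For a constant nonconvex $F$ and $d\ge2$, viability is $\boldsymbol\Pi^1_2$-complete, the highest complexity its definition allows (Theorem 4.3).

It matters in (4) that $K$ may depend on time. We do not settle (4) for all merely continuous $F$ when $d\ge2$.

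The sets used to prove (4) are irregular, but the difficulty persists for simple ones. We construct a finite family of polynomial vector fields for which the viability of rational convex polytopes is $\Pi^1_2$-complete (Theorem 6.1). For such systems the function $V_F$ of Aubin [1, Section 18], which is the smallest Liapunov function in the convex case, may fail to be Borel. A viable polytope may also admit no Borel choice of viable trajectories.

The same construction applies to the switched linear system

$$(5)\qquad \xi'\in\{A_1\xi,\dots,A_m\xi\},\qquad \xi(0)=\xi_0 .$$

Its reachable set at time 1 is a Souslin set, and need not be closed (Sussmann [1]). For each $d$ we find nilpotent integer matrices for which every Souslin subset of $[0,1]^d$ is an affine section of it (Theorem 7.1). As a consequence, the existence of a minimizer is a $\Sigma^1_1$-complete problem for a fixed polynomial Lagrangian. We do not try to minimize the dimension or the number of fields.

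The closest earlier results known to us come from other subjects. Ajtai and Becker showed that path connectedness of compact subsets of $\mathbb R^3$ is $\boldsymbol\Pi^1_2$-complete (see Becker [1] and Kechris [1, Section 37]). Asarin-Maler [1] and Bournez [1] used accumulating switching times to recognize arithmetical and hyperarithmetical sets. Recurrence for nondeterministic machines is $\Sigma^1_1$-complete (see Harel [1]).

We also borrow several devices:

- Hurewicz's coding of Souslin sets by compact sets of binary sequences;
- controls that are nonsingular from every initial point (compare Sontag [1]);
- thin tubes that force the direction of a curve (compare Alberti-Csörnyei-Preiss [1]);
- the linearization of polynomial systems by monomials (see Krener [1]).

## OUTLINE

1. Pointwise criteria of viability.
2. Arcs of a nonconvex differential inclusion.
3. Construction of closed sets whose viability is prescribed.
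4. The converse of the viability theorem.
5. A polynomial system that recognizes a Souslin set.
6. Viability of polytopes.
7. Reachable sets and existence of minimizers.

## 1. Pointwise criteria of viability.

In Sections 1 to 4, $F$ has nonempty compact values and is continuous for the Hausdorff distance.

A *curve* is a continuous map $\gamma(t)=(t,x(t))$ on a compact interval of positive length. We identify it with its image and call $x'$ its velocity. A *trajectory* is a Lipschitz curve with $x'(t)\in F(\gamma(t))$ almost everywhere. We write $t(p)$ for the time coordinate of a point $p$.

The closed subsets of $\mathbb R^{1+d}$ form a compact metrizable space $\mathcal F$ for Painlevé-Kuratowski convergence. The distance $d_K(p)\in[0,\infty]$ is continuous in $(K,p)$.

**Definition 1.** A *pointwise criterion* for $F$ consists of a Polish space $Z$ and a Borel set $\mathcal B\subset\mathcal F\times Z$ such that $K\in\mathcal F$ is viable if and only if $(K,z)\in\mathcal B$ for all $z\in Z$.

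The variable $z$ may be a point, a point with a normal vector, a point with a test function, and so on. The condition need not be local.

**Proposition 1.** *The tangential condition (2) of the Introduction has the form required in Definition 1.*

*Proof.* Take $Z=\mathbb R^{1+d}$. Since $F(p)$ is compact, the condition at $p$ says that $p\notin K$ or

$$\liminf_{h\to0+}\ \frac1h\min_{v\in F(p)}d_K\big(p+h(1,v)\big)=0 .$$

This is Borel in $(K,p)$. ∎

**Definition 2.** A curve $\gamma$ is *$\eta$-accurate* if its interval can be cut into finitely many closed intervals $I$ of length $<\eta$, such that the mean velocity over $I$ is at distance $<\eta$ from $F(\gamma(t))$ for every $t\in I$.

**Lemma 1.** *On a given interval, the $\eta$-accurate curves form an open set for uniform convergence. A Lipschitz curve that is $\eta$-accurate for every $\eta>0$ is a trajectory.*

*Proof.* Openness follows from the continuity of $F$. If $x'(t)$ exists, it is the limit of the mean velocities over intervals that contain $t$ and shrink to it. Hence it belongs to the closed set $F(\gamma(t))$. ∎

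**Definition 3.** We call $p_0$ a *smooth point of nonconvexity* if $F(p_0)$ is not convex and, for $p$ near $p_0$, the affine hull of $F(p)$ is

$$f_0(p)+\operatorname{span}\{f_1(p),\dots,f_r(p)\},$$

where the $f_i$ are $C^\infty$ and $f_1,\dots,f_r$ are linearly independent.

For instance, a point where the value is nonconvex and lies in no affine hyperplane is such a point. When $d=1$, this covers every nonconvex value.

**Proposition 2.** *Let $F(p)=f(p,U)$, with $U$ compact metric and $f$ continuous, and $C^\infty$ in $p$. If $F$ has a nonconvex value, it has a smooth point of nonconvexity.*

*Proof.* The set where $F$ is nonconvex is open. Choose $p_0$ in it so that the dimension $r$ of the affine hull of $F(p_0)$ is maximal. Choose $u_0,\dots,u_r$ such that the $f(p_0,u_i)$ are affinely independent. Near $p_0$ the $f(p,u_i)$ remain independent, and by maximality they span the affine hull of $F(p)$. ∎

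## 2. Arcs of a nonconvex differential inclusion.

Assume that $p_0$ is a smooth point of nonconvexity. We set

$$X_0=(1,f_0),\qquad X_i=(0,f_i)\quad(1\le i\le r),\qquad v(p,a)=f_0(p)+\sum_{i=1}^r a_if_i(p).$$

After moving $p_0$ slightly, we may assume that the Lie algebra generated by $X_0,\dots,X_r$ has constant rank near $p_0$. Let $M$ be a small embedded integral manifold through $p_0$, given by the Frobenius theorem. The fields

$$(1)\qquad [X_{j_1},[\dots,[X_{j_k},X_i]\dots]],\qquad k\ge0,\quad i\ge1,$$

have no time component, and together with $X_0$ they span the Lie algebra. So they span the tangent spaces to the slices $M\cap\{t=\text{constant}\}$.

The compact set $U(p)=\{a\in\mathbb R^r: v(p,a)\in F(p)\}$ depends continuously on $p$, and its convex hull has interior points. Hence

$$O=\{(p,a)\in M\times\mathbb R^r:\ a\in\operatorname{Int}\operatorname{co}U(p),\ a\notin U(p)\}$$

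is open. Its section at $p_0$ is not empty, because $U(p_0)$ is closed and not convex. After shrinking $M$, we can find an open ball $B\subset\mathbb R^r$ and a closed ball $D\subset\mathbb R^d$ such that

$$(2)\qquad M\times B\subset O,\qquad v(M\times B)\subset D,\qquad D\cap F(p)=\emptyset\ \text{ for all }p\in M .$$

Fix a measurable map $\chi:\mathbb R\to\{0,e_1,\dots,e_r\}$ that takes each of its values on a subset of positive measure of every interval. It can be built from disjoint Cantor sets of positive measure.

**Definition 1.** A control is *mixed* if it has the form $a=\sigma+\kappa\chi$, where $\sigma$ and $\kappa$ are step functions and $\kappa>0$. An *arc* is a curve in $M$ solving

$$(3)\qquad \gamma'=X_0(\gamma)+\sum_i a_i(t)X_i(\gamma)$$

with a mixed control, and such that $(\gamma(t),a(t))$ stays in a compact subset of $O$. The arc is *slow* if $a$ takes its values in $B$.

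The velocity of an arc lies outside $F$ almost everywhere. All arcs and all trajectories in $M$ have a common Lipschitz constant. Arcs can be cut and concatenated.

**Lemma 1.** *Let $\gamma$ be an arc on $[t_0,t_1]$ with control $a$. Let $a_n\to a$ weakly-star in $L^\infty$, and let $p_n\to\gamma(t_0)$ in $M\cap\{t=t_0\}$. For large $n$ there are step functions $b_n$, tending uniformly to $0$, such that $a_n+b_n$ steers $p_n$ to $\gamma(t_1)$. The corresponding solutions converge uniformly to $\gamma$.*

*Proof.* Consider the map that sends a control to the end point of the solution issued from $\gamma(t_0)$. We claim that its derivative at $a$, restricted to step functions, maps onto the tangent space of the slice $t=t_1$.

Otherwise there is a solution $\lambda$ of the adjoint equation on $M$, not vanishing on that tangent space at time $t_1$, with $\langle\lambda,X_i(\gamma)\rangle\equiv0$ for $i\ge1$. Whenever $\langle\lambda,X(\gamma)\rangle\equiv0$ for a smooth field $X$, differentiation gives

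$$\langle\lambda,[X_0,X]\rangle+\sum_i a_i(t)\langle\lambda,[X_i,X]\rangle=0\quad\text{a.e.}$$

On an interval where $\sigma$ and $\kappa$ are constant, $a$ takes $r+1$ affinely independent values, each on a subset of positive measure of every subinterval. By continuity, the identity holds throughout the interval for each of these values. Thus $\langle\lambda,[X_j,X]\rangle\equiv0$ for $j=0,\dots,r$. By induction, $\lambda$ annihilates all the fields (1), which is a contradiction.

So there are step functions $\varphi_l$ such that the end point for $a+\sum\theta_l\varphi_l$ is a local diffeomorphism of $\theta$ onto the slice at $\theta=0$. Since (3) is affine in the control, solutions converge uniformly when initial points converge and controls converge weakly-star. Hence the maps of $\theta$ obtained from $(p_n,a_n)$ converge uniformly to this diffeomorphism near $0$. By Brouwer's degree they take the value $\gamma(t_1)$ at points $\theta^n\to0$. Take $b_n=\sum\theta^n_l\varphi_l$. ∎

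**Lemma 2.** *Let $T$ be open in $M$ and $q\in T$. The set of initial points of slow arcs in $T$ ending at $q$ is open in $M$.*

*Proof.* Extend the control of such an arc slightly to the left. From a nearby initial point, use this control until the middle of the time interval, and apply Lemma 1 to the second half. ∎

**Lemma 3.** *For every $\eta>0$, each arc is a uniform limit of $\eta$-accurate arcs with the same end points.*

*Proof.* Let $(p,c)\in O$, and write $c$ as a convex combination $\sum\lambda_ju_j$ with $u_j\in U(p)$. Move from $c$ toward $u_j$ and stop just before first meeting $U(p)$. This gives $c_j=c+\tau_j(u_j-c)$, with $0<\tau_j<1$, such that

$$(4)\qquad (p,c_j)\in O,\qquad d\big(v(p,c_j),F(p)\big)<\eta/2 .$$

The point $c$ is a convex combination of the $c_j$, with weights proportional to $\lambda_j/\tau_j$. Moreover, (4) persists near $p$.

Let $\gamma$ be an arc with control $a$. By compactness, we can cut its time interval into finitely many closed intervals with the following property. On each of them, $a$ takes its values in the convex hull of finitely many $c_j$ that satisfy (4) at all the points $\gamma(t)$ of the interval.

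Then $a$ is a weak-star limit of step functions $\sigma_n$ with these values $c_j$. Apply Lemma 1 to $a_n=\sigma_n+\chi/n$. For large $n$, the controls $a_n+b_n$ define arcs. By (4) these arcs are $\eta$-accurate, for any fine enough subdivision of the steps of $\sigma_n$. ∎

We call a sequence $\omega\in\{0,1\}^{\mathbb N}$ *good* if it has infinitely many ones. Only countably many sequences are not good.

**Proposition 1.** *Let $\gamma$ be an arc contained in an open subset $\Omega$ of $M$. There are curves $\gamma_\omega\subset\Omega$ with the end points of $\gamma$, depending continuously on $\omega\in\{0,1\}^{\mathbb N}$, such that $\gamma_\omega$ is a trajectory if $\omega$ is good and an arc otherwise.*

*Proof.* We work in the space of curves in $M$ with these end points, with the uniform distance. To each finite binary word $s$ we attach a closed ball $B_s$, centered at an arc, of positive radius at most $2^{-|s|}$.

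The ball $B_\emptyset$ is centered at $\gamma$, and is so small that its curves stay in a compact subset of $\Omega$. The ball $B_{s0}\subset B_s$ has the same center as $B_s$. By Lemma 3 and Lemma 1.1, we can choose $B_{s1}\subset B_s$ consisting of $2^{-|s|}$-accurate curves.

Let $\gamma_\omega$ be the common point of the balls attached to the initial segments of $\omega$. It is Lipschitz and depends continuously on $\omega$. If $\omega$ is not good, it is one of the centers. If $\omega$ is good, it is a trajectory by Lemma 1.1. ∎

## 3. Construction of closed sets whose viability is prescribed.

**Theorem 1.** *Assume that $F$ has a smooth point of nonconvexity, and let $M$ and $p_0$ be as in Section 2. Let $A$ be a Souslin subset of a compact metric space $Y$. There are a point $q_0$ with $t(q_0)>t(p_0)$, and a compact subset of $Y\times M$ whose sections $K_y$ contain $p_0$ and $q_0$, such that:*

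*i) if $y\in A$, every point of $K_y\setminus\{q_0\}$ is joined to $q_0$ by a trajectory in $K_y$;*

*ii) if $y\notin A$, then $K_y$ contains no trajectory.*

Proposition 2.1 gives a bundle of curves that can be crossed when $y\in A$. The arcs in the bundle create new points from which trajectories must start. We serve these points by further bundles, and repeat. All the bundles follow slow arcs, which prevents the repetition from creating unwanted trajectories.

*Proof.*

a). *Coding of $A$.* The set $A$ is the projection of a closed subset of $Y\times\mathbb N^{\mathbb N}$, and $\mathbb N^{\mathbb N}$ is homeomorphic to the set of good sequences. Take the closure in $Y\times\{0,1\}^{\mathbb N}$, and add the zero sequence to each section. We obtain a compact set with nonempty sections $P_y$ such that

$$(1)\qquad y\in A\iff P_y\text{ contains a good sequence.}$$

b). *Edges.* An *edge* is a slow arc $e$ together with a relatively compact open neighborhood $T_e$ in $M$. Its final point is denoted by $q_e$. Generation 0 consists of one edge issued from $p_0$, whose final point we call $q_0$.

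We now define the children of an edge $e$. Write $z\prec z'$ if a slow arc in $T_e$ goes from $z$ to $z'$. By Lemma 2.2, the set $\Omega_e=\{z: z\prec q_e\}$ is open, and it contains $e\setminus\{q_e\}$.

Cut $e\setminus\{q_e\}$ into consecutive arcs $e^1,e^2,\dots$ and apply Proposition 2.1 to each of them in $\Omega_e$. Concatenating the curves of index $\omega$ and adding $q_e$, we get a curve $\gamma_{e,\omega}$. It has the end points of $e$, depends continuously on $\omega$, and is a trajectory if $\omega$ is good. Let $Z^j\subset\Omega_e$ be the compact union of all the curves attached to $e^j$.

For each $j$ we build a finitely branching tree of pairs $(C,z_C)$, where $C\subset Z^j$ is compact and $z\prec z_C$ for all $z\in C$. The root is $(Z^j,q_e)$.

Let $(C,z_C)$ have depth $n-1$. For $z\in C$, choose a point $z'$ on a slow arc in $T_e$ from $z$ to $z_C$ such that

$$z\prec z'\prec z_C,\qquad t(z')-t(z)<2^{-n}.$$

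By Lemma 2.2, these relations remain true when $z$ ranges over a compact neighborhood $C'$ of itself in $C$. Finitely many such $C'$ cover $C$. The corresponding pairs $(C',z')$ are the successors of $(C,z_C)$.

For each successor, fix a slow arc in $T_e$ from $z'$ to $z_C$. Cut it into finitely many arcs, each lasting at most half as long as $e$. These arcs are children of $e$, and $C'$ is their *label*.

For each child $c$, choose $T_c\subset T_e$ within distance $w_c$ of $c$. We take the widths $w_c$ of generation $n$ with sum at most $2^{-n}$.

There are finitely many children for each value of $(j,n)$. The time from a point of the label to the end of the child tends to 0 when $j+n\to\infty$. By the common Lipschitz bound,

$$(2)\qquad \operatorname{diam}(\overline T_{c_k}\cup C_k)\to0\quad\text{for distinct children }c_k\text{ of }e\text{ with labels }C_k .$$

c). *Definition of $K_y$.* Let $Z_e(y)$ be the union of the curves $\gamma_{e,\omega}$ for $\omega\in P_y$. The map $y\mapsto Z_e(y)$ has a compact graph.

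The first edge is *active* for every $y$. A child of $e$ is active for $y$ if $e$ is active for $y$ and the label of the child meets $Z_e(y)$. By induction, the set $Y_e$ of those $y$ for which $e$ is active is closed.

Fix $n$. For an edge $e$ of generation $n$, put $S^n_e=Y_e\times\overline T_e$. For an earlier edge, put

$$S^n_e=\{(y,p): y\in Y_e,\ p\in Z_e(y)\}\ \cup\bigcup_{c\text{ child of }e}S^n_c .$$

By downward induction, $S^n_e$ is a compact subset of $Y_e\times\overline T_e$. Indeed, by (2), a limit of points taken from distinct sets $S^n_c$ belongs to the first term of the union.

For the first edge, these compact sets decrease with $n$. Their intersection is the set we want. Its section $K_y$ contains $Z_e(y)$ for every active $e$.

Let $p\in K_y$ belong to none of these sets $Z_e(y)$. The active edges with $p\in\overline T_e$ form an infinite tree, which is finitely branching by (2). By König's lemma,

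$$(3)\qquad p\in\bigcap_n\overline T_{e_n},\quad\text{where each }e_n\text{ is active and }e_{n+1}\text{ is a child of }e_n .$$

d). *Proof of i).* Let $\omega\in P_y$ be good. The end points of every active edge $e$ are joined in $K_y$ by the trajectory $\gamma_{e,\omega}$.

Labels increase toward the root of their tree. So the finitely many children that lead from an active child $c$ to $q_e$ are all active. Hence $q_c$ is equal to $q_e$ or is joined to it by a trajectory in $K_y$. By induction, the final point of every active edge is equal or joined to $q_0$.

Let $p\in Z_e(y)\setminus\{q_e\}$, with $e$ active. Then $p$ lies in some $Z^j$, and therefore in all the sets $C_n$ of an infinite branch of the $j$-th tree. The children with these labels are active, and $z_{C_n}\to p$. Concatenating the trajectories from $z_{C_{n+1}}$ to $z_{C_n}$, we get a trajectory from $p$ to $q_e$.

If $p$ satisfies (3), then $q_{e_n}\to p$, because the diameters of the $T_{e_n}$ tend to 0. We concatenate the trajectories from $q_{e_{n+1}}$ to $q_{e_n}$.

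e). *Proof of ii).* Let $y\notin A$, and suppose that $\gamma(t)=(t,x(t))$ is a trajectory in $K_y$.

By (1), $P_y$ is countable. So the union of the $Z_e(y)$ consists of countably many arcs and points. Two Lipschitz curves have the same velocity almost everywhere on the set where they coincide, and the velocity of an arc is outside $F$. Hence $\gamma$ spends no time in this union. By (3), for almost all $t$, the point $\gamma(t)$ lies in infinitely many of the sets $\overline T_e$.

On the other hand, $x'(t)\notin D$ almost everywhere, and a point outside $D$ can be strictly separated from it. So almost all times are covered by countably many sets $J$ of the following kind. There are a linear form $\ell$ and a number $\delta>0$ such that, with $m=\max_D\ell$,

$$\ell\big(x(t')-x(t)\big)\ge(m+\delta)(t'-t)\qquad\text{for }t<t'\text{ in }J .$$

The velocity of an edge lies in $D$. Therefore, if $\gamma(t)$ and $\gamma(t')$ belong to $\overline T_e$, with $e$ of positive generation, then

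$$\ell\big(x(t')-x(t)\big)\le m(t'-t)+Lw_e,$$

where $L$ does not depend on $e$. Thus the set $\{t\in J:\gamma(t)\in\overline T_e\}$ has diameter at most $Lw_e/\delta$.

Since $\sum w_e<\infty$, the times of $J$ that belong to infinitely many of these sets form a null set. Every $J$ is therefore null, which is absurd. ∎

## 4. The converse of the viability theorem.

**Theorem 1.** *If $F$ has a smooth point of nonconvexity, it has no pointwise criterion.*

*Proof.* Apply Theorem 3.1 to a Souslin set $A\subset[0,1]$ that is not Borel, and let $H=\{p: t(p)\ge t(q_0)\}$.

A continuous map with nonempty compact values has a trajectory issued from every point (Filippov [1]), so $H$ is viable. Hence $K_y\cup H$ is viable when $y\in A$. When $y\notin A$, no trajectory in this set starts from $p_0$.

The map $y\mapsto K_y\cup H$ has a closed graph, so it is a Borel map into $\mathcal F$. If there were a criterion $\mathcal B$, we would have

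$$[0,1]\setminus A=\{y:\ \exists z,\ (K_y\cup H,z)\notin\mathcal B\},$$

which is a Souslin set. A set that is Souslin together with its complement is Borel (Kechris [1, Section 14]), and this is a contradiction. ∎

**Theorem 2.** *Assume either that $F(t,x)=f(t,x,U)$, with $U$ compact metric and $f$ continuous, and $C^\infty$ in $(t,x)$, or that $d=1$ and $F$ is continuous with nonempty compact values. The following statements are equivalent:*

*i) all the values of $F$ are convex;*

*ii) the tangential condition (2) of the Introduction characterizes the viable closed subsets of $\mathbb R^{1+d}$;*

*iii) $F$ has a pointwise criterion.*

*Proof.* The viability theorem shows that i) implies ii). Proposition 1.1 shows that ii) implies iii). If i) fails, there is a smooth point of nonconvexity, by Proposition 1.2 or the remark preceding it. Then iii) fails by Theorem 1. ∎

**Remark.** The convexity of $W$ in Aubin [1, Theorems 14.1 and 15.1] cannot simply be traded for a finer pointwise condition either. Take $F=[-1,1]$, $W(v)=1-v^2$, and $V=0$ on $K$. The monotone trajectories are the solutions of $x'=\pm1$ in $K$, to which Theorem 1 applies.

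Recall that a set is $\boldsymbol\Pi^1_2$ if it can be defined by "$\forall z\ \exists z'$" followed by a Borel condition, the variables ranging over Polish spaces. It is *complete* if every $\boldsymbol\Pi^1_2$ subset of the Cantor set $\mathcal C\subset[0,1]$ is its preimage under a Borel map.

**Theorem 3.** *Let $d\ge2$, and let $F$ be a constant nonconvex compact subset of $\mathbb R^d$. The family of viable closed sets is $\boldsymbol\Pi^1_2$-complete.*

*Proof.* Viability says that for every point there are a duration and a velocity in $L^1$ satisfying a Borel condition. So the family is $\boldsymbol\Pi^1_2$.

Every $\boldsymbol\Pi^1_2$ subset of $\mathcal C$ can be written

$$S=\{y:\ \forall z\in\mathcal C,\ (y,z)\in A\},$$

with $A\subset\mathcal C^2$ Souslin. Choose a line $\Lambda$ such that $F\cap\Lambda$ is not convex, and a vector $\nu$ not parallel to $\Lambda$. Apply Theorem 3.1 to the constant map $F\cap\Lambda$ and to $A$. Here $M$ is a piece of a plane whose directions are spanned by $\{1\}\times\Lambda$. With $H$ as above, put

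$$L_y=H\cup\bigcup_{z\in\mathcal C}\big(K_{(y,z)}+(0,z\nu)\big).$$

The map $y\mapsto L_y$ has a closed graph. Since $\mathcal C$ is totally disconnected, a trajectory in $L_y$ keeps a constant $z$ until it reaches $H$. Its velocity then belongs to $F\cap\Lambda$. Hence $L_y$ is viable if and only if $y\in S$. ∎

## 5. A polynomial system that recognizes a Souslin set.

From now on the systems are autonomous, and time is denoted by $s$.

**Definition 1.** A set $G\subset[0,1]^{d+1}$ is an *effective $G_\delta$* if $G=\bigcap_{k\ge1}O_k$, where the $O_k$ are decreasing open subsets of $\mathbb R^{d+1}$, and an algorithm lists, given $k$, closed rational balls whose union is $O_k$. Its projection

$$A=\{x:\ \exists\alpha,\ (x,\alpha)\in G\}$$

is an *effective Souslin set*.

A set of integers is $\Sigma^1_1$ (respectively $\Pi^1_2$) if it is defined by an arithmetical condition preceded by "$\exists\beta$" (respectively "$\forall\beta\,\exists\beta'$"), with $\beta,\beta'\in\mathbb N^{\mathbb N}$. Completeness now refers to computable reductions. We use the following standard facts (Moschovakis [1, Chapter 3]), where $\mathbb N^{\mathbb N}$ is identified with the irrationals of $[0,1]$.

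- **(E1)** Some effective $G_\delta$ in $[0,1]\times[0,1]^{d+1}$ has every $G_\delta$ subset of $[0,1]^{d+1}$ among its sections. Its projection has every Souslin subset of $[0,1]^d$ among its sections.
- **(E2)** If $S\subset\mathbb N$ is $\Sigma^1_1$, then $\{2^{-j}:j\in S\}$ is an effective Souslin set.
- **(E3)** If $S\subset\mathbb N$ is $\Pi^1_2$, then $S=\{j:\{2^{-j}\}\times[0,1]\subset A\}$ for some effective Souslin set $A\subset[0,1]^2$.

Fix $G$ and $A$. Every computably enumerable set of integer vectors is a projection of the set of integer zeros of an integer polynomial (Matiyasevich [1]). An inequality between real numbers becomes an equation after adding a square. So there is an integer polynomial $\Phi$ such that, for each integer $k$,

$$(1)\qquad k\ge1\text{ and }(x,\alpha)\in O_k\iff\exists\,n\in\mathbb Z^N,\ y\in\mathbb R^N:\ n_1=k,\ \Phi(x,\alpha,n,y)=0 .$$

The state consists of $x\in\mathbb R^d$, a clock $\theta\in\mathbb R$, and the *auxiliary coordinates*

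$$u,v,c,y\in\mathbb R^N,\qquad \varepsilon,\ g,\ h,\ a,\ b,\ \kappa,\ \mu,\ \rho_1,\ \rho_2\in\mathbb R .$$

The integers $n$ will be stored as $c/\varepsilon^2$, and the number $\alpha$ as $a/b$. Put

$$\Psi=(b\varepsilon^2)^{1+\deg\Phi}\ \Phi\big(x,\ a/b,\ c/\varepsilon^2,\ y/\varepsilon^2\big).$$

This is a polynomial, and it vanishes when $\varepsilon=0$. We consider the following vector fields, each with its *guard*.

| | Field | Guard |
|---|---|---|
| 1 | $0,\ \pm\partial_{y_i},\ \pm\partial_{\rho_1},\ \pm\partial_{\rho_2},\ \pm\partial_\kappa,\ \pm\partial_\mu$ | none |
| 2 | $\pm\partial_{x_j}$ | $\theta(\theta-1)=0$ |
| 3 | $\pm\partial_a,\ \pm\partial_b$ | $\theta=1$ |
| 4 | $\kappa\mu\,\partial_a+\mu^2\partial_b$ | $a\mu=b\kappa$ |
| 5 | $\pm\partial_\varepsilon$ | $u=v=c=0,\ g=h=0$ |
| 6 | $\pm(\partial_{u_i}+v_i\partial_{c_i})$ | $v_i(v_i-\varepsilon)=0$ |
| 7 | $\pm\partial_{v_i}$ | $u_i(u_i-\varepsilon)=0$ |
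| test | $\partial_g$ | $h=0,\ u=v=0,\ \theta c_1=\varepsilon^2+\rho_1^2,\ b\rho_2=\varepsilon^2,\ \Psi=0$ |
| tick | $\partial_\theta-\partial_g+\partial_h$ | $g+h=\varepsilon^2$ |
| return | $-\partial_h$ | $g=0$ |

**Definition 2.** A *run* is an absolutely continuous path on an interval $[0,T]$, starting with all coordinates other than $x$ equal to 0, whose derivative at almost every time is one of these fields with its guard satisfied.

Along a run, $\theta$ is nondecreasing, and $x$ keeps a constant value $\bar x$ while $0<\theta<1$. While $\theta<1$, the coordinate $b$ is nondecreasing. By guard 4, the ratio $a/b$ keeps a constant value $\alpha$ during the time when $b>0$ and $\theta<1$.

**Lemma 1.** *At any time of a run when $\varepsilon\ne0$ and $u=v=0$, we have $c\in\varepsilon^2\mathbb Z^N$.*

*Proof.* Go back to the last time when $(u,v,c,g,h)=0$. Since then, $\varepsilon$ has been constant.

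The point $(u_i,v_i)$ cannot move when it is off the four lines $u_i\in\{0,\varepsilon\}$, $v_i\in\{0,\varepsilon\}$. So it has stayed on their union. Define $\Theta$ on this union as $\varepsilon u_i$ on the line $v_i=\varepsilon$, and as 0 on the other three lines. This is a well-defined Lipschitz map into $\mathbb R/\varepsilon^2\mathbb Z$.

Along the run, its derivative is $v_iu_i'=c_i'$ almost everywhere. Hence $c_i=\Theta(u_i,v_i)$ modulo $\varepsilon^2$. ∎

**Lemma 2.** *If a run ends with $g=h=0$, then $g,h\ge0$ throughout.*

*Proof.* Consider a component of the set of times when $g<0$. Returns are forbidden there, so $h$ is nondecreasing. Ticks occur arbitrarily near its left end, and at these times $h=\varepsilon^2-g>0$. So $h>0$ on the whole component, tests are forbidden, and $g$ cannot come back to 0.

On a component of $\{h<0\}$, tests are forbidden, so $g$ is nonincreasing. Returns occur arbitrarily near its left end, so $g\le0$ on it. Then $g+h<0$, ticks are forbidden, and $h$ cannot come back to 0. ∎

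**Proposition 1.** *If a run satisfies $g,h\ge0$ and ends with $\theta>0$, then $(\bar x,\alpha)\in G$. In particular, $\bar x\in A$.*

*Proof.* Let $0<\delta<1$. There is an interior time $s_1$ when $\theta<\delta$ and the derivative is the tick, with its guard satisfied. As $g'(s_1)=-1$ and $g\ge0$, we have $g(s_1)>0$. So $\varepsilon^2=g+h>0$ at that time.

Let $s_0$ be the last time before $s_1$ when $g=0$. On $[s_0,s_1]$ the value of $\varepsilon$ is constant. Since $g$ has increased, a test occurs at some time of this interval.

At that time $b>0$, and $n=c/\varepsilon^2$ is an integer vector by Lemma 1. The guard gives $\theta n_1\ge1$, so that $0<\theta<\delta$ and $x=\bar x$. It also gives $\Phi(\bar x,\alpha,n,y/\varepsilon^2)=0$. By (1), we have $(\bar x,\alpha)\in O_{n_1}$ with $n_1>1/\delta$. Since $\delta$ is arbitrary and the $O_k$ decrease, $(\bar x,\alpha)\in G$. ∎

**Proposition 2.** *Let $x\in A$. There is a run of duration at most 4, with this constant value of $x$, such that:*

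*i) $\theta>0$ for $s>0$, we have $g,h\ge0$, and every auxiliary coordinate is bounded by $\theta$ in absolute value;*

*ii) at the end, $\theta=1$ and the auxiliary coordinates other than $a,b$ vanish.*

*Proof.* Choose $\alpha$ with $(x,\alpha)\in G$. For $\tau=2^{-j}$, $j\ge1$, we describe a stage that raises $\theta$ from $\tau$ to $2\tau$. At both ends of the stage, $(a,b)=(\theta/200)^3(\alpha,1)$ and the other auxiliary coordinates vanish.

First set $\mu=\tau/100$ and $\kappa=\alpha\mu$. Use field 4 to bring $(a,b)$ to $(\tau/100)^3(\alpha,1)$, and reset $\kappa$ and $\mu$. This takes time at most $\tau/20$.

Take $n$ and $y^*$ given by (1) for $k=1/\tau$. Set $\varepsilon$ to a small positive value such that $\tau/\varepsilon^2$ is an integer. One turn of $(u_i,v_i)$ around the square $[0,\varepsilon]^2$ changes $c_i$ by $\pm\varepsilon^2$, so we can obtain $c=\varepsilon^2n$. Set $y=\varepsilon^2y^*$ and $\rho_2=\varepsilon^2/b$.

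Now repeat the following round $\tau/\varepsilon^2$ times. Move $\rho_1$ to $\varepsilon\sqrt{k\theta-1}$, then use the test, the tick and the return, each for time $\varepsilon^2$. After the last round, reset $\rho_1,\rho_2,y,c$, and finally $\varepsilon$.

Tests, ticks and returns take total time $3\tau$. The other operations involving $\varepsilon$ take time $O(\varepsilon)$, and the coordinates they change stay $O(\varepsilon)$. So, for $\varepsilon$ small enough, the stage lasts at most $4\tau$ and the auxiliary coordinates stay bounded by $\tau$.

Concatenate the stages in the order $\dots,3,2,1$, so that they accumulate at $s=0$. ∎

To remove the guards, we add a coordinate $z$. Each field $Y$ is replaced by

$$(2)\qquad \widehat Y=Y+P_Y\,\partial_z,$$

where $P_Y$ is the sum of the squares of the polynomials defining its guard. Along a solution of the inclusion defined by the fields $\widehat Y$, the coordinate $z$ is nondecreasing. It is constant exactly when the guards are respected almost everywhere.

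## 6. Viability of polytopes.

Add one more coordinate $w$, and let $F$ be the set-valued map defined by the finitely many fields $\widehat Y\pm\partial_w$. For a possibly degenerate box $Q\subset[0,1]^d$, let $K_Q$ be the convex polytope given by

$$x\in Q,\quad 0\le\theta\le1,\quad z=0,\quad g,h\ge0,\quad |w|\le\theta,\quad |\zeta|\le\theta\ \text{ for each auxiliary coordinate }\zeta .$$

**Proposition 1.** *From every point of $K_Q$ with $\theta>0$ there is a solution in $K_Q$ defined on $[0,\infty[$. From a point with $\theta=0$, there is such a solution if $x\in A$, and not even a local one if $x\notin A$.*

*Proof.* If $\theta>0$, use the fields $\pm\partial_w$ and let $w$ oscillate.

Let $\theta=0$, so that all coordinates other than $x$ vanish. Along a solution in $K_Q$, the clock becomes positive at once, since $|w'|=1$ and $|w|\le\theta$. Omitting $z$ and $w$, we get a run with $\bar x=x$. So $x\in A$ by Proposition 5.1.

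Conversely, let $x\in A$ and take the run of Proposition 5.2. Since $\theta>0$ for $s>0$, there is a sawtooth function $w$ with slopes $\pm1$ and $|w|\le\theta$, whose teeth accumulate at $s=0$. We continue as in the first case. ∎

**Theorem 1.** *There is a finite family $F$ of vector fields with integer polynomial coefficients for which the set of viable rational convex polytopes is $\Pi^1_2$-complete. For $\operatorname{co}F$, this set is decidable.*

*Proof.* Viability says that for every initial point there are a duration and a velocity in $L^1$ satisfying an arithmetical condition. So the set is $\Pi^1_2$.

Take a $\Pi^1_2$-complete set $S$, and let $A$ be given by (E3). By Proposition 1, the polytope $K_Q$ with $Q=\{2^{-j}\}\times[0,1]$ is viable if and only if $j\in S$.

For $\operatorname{co}F$, viability is equivalent to the tangential condition. This is a first-order sentence about the ordered field of real numbers, which Tarski's algorithm decides. ∎

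**Corollary 1.** *Each of the following occurs for some finite family of polynomial vector fields and some convex polytope $K$.*

*i) The function $V_F$, the infimum of $\int_0^\infty W$ over the solutions that remain in $K$, is not Borel for $W=0$.*

*ii) The polytope is viable, but no Borel map assigns to each of its points a solution on $[0,\infty[$ that starts there and remains in $K$.*

*Proof.* For i), take $A$ non-Borel, which (E1) allows, and $Q=[0,1]^d$. On the face $\theta=0$, the function $V_F$ equals 0 on $A$ and $+\infty$ elsewhere.

For ii), take disjoint sets $C_1,C_2\subset[0,1]$ with Souslin complements that no Borel set separates (Kechris [1, Section 35]). Their complements are the projections of $G_\delta$ sets

$$G_1\subset[0,1]\times[0,\tfrac13],\qquad G_2\subset[0,1]\times[\tfrac23,1].$$

By (E1), $G_1\cup G_2$ is the section at some $\lambda$ of an effective $G_\delta$. For $Q=\{\lambda\}\times[0,1]$, the polytope $K_Q$ is viable.

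Given a Borel choice of solutions, $\alpha=\lim_{s\to0+}a(s)/b(s)$ would be a Borel function on the face $\theta=0$. By Proposition 5.1, its graph would lie in $G_1\cup G_2$. The Borel set $\{\alpha\le\frac13\}$ would then contain $C_2$ and miss $C_1$, which is impossible. ∎

## 7. Reachable sets and existence of minimizers.

Given matrices $A_1,\dots,A_m$ and a vector $\xi_0$, let $R$ be the set of values $\xi(1)$ of the absolutely continuous solutions to

$$(1)\qquad \xi'\in\{A_1\xi,\dots,A_m\xi\},\qquad\xi(0)=\xi_0 .$$

It is a Souslin set, being a continuous image of the Polish space of switching signals with convergence in measure.

**Proposition 1.** *Let $A\subset[0,1]^d$ be an effective Souslin set. There are nilpotent integer matrices $A_i$, an integer vector $\xi_0$ and an injective affine map $\iota$ on $\mathbb R^d$ with integer coefficients, such that*

$$\iota^{-1}(R)=A,\qquad \iota([0,1]^d)\subset\overline R .$$

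*Proof.* a). Take the fields $\widehat Y$ of Section 5. Add coordinates $o\in\mathbb R^d$, and add $\sum x_j\partial_{o_j}$ to the tick. For $x^*\in\mathbb R^d$, let $q(x^*)$ be the state with $\theta=1$, $o=x^*$ and all other coordinates zero. Put $T=2d+6$.

Suppose that a solution goes from the origin to $q(x^*)$. Then $z\equiv0$, so the solution defines a run, and $x^*=\int x\,d\theta=\bar x$. By Lemma 5.2 and Proposition 5.1, $x^*\in A$.

Conversely, let $x^*\in A$. Move $x$ to $x^*$, follow the run of Proposition 5.2, reset $x,a,b$, and wait. This reaches $q(x^*)$ at time $T$.

For any $x^*\in[0,1]^d$, the convexified system reaches $q(x^*)$ at time $T$. In place of the run, keep the auxiliary coordinates at 0 and use the average of the test, the tick and the return for time 3. All three guards are then satisfied.

b). Give weight 3 to $a$, $b$ and the $c_i$, and weight 1 to the remaining coordinates other than $z$ and $o$. Give $z$ a weight $N_0\ge3$ larger than the weighted degree of every $P_Y$.

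Let $\xi$ be the list consisting of the $o_j$ and of all monomials of weighted degree at most $N_0$ in the other coordinates. Each field strictly lowers the weighted degree of such monomials, and sends $o_j$ to $x_j$ or to 0. So it acts on $\xi$ by a nilpotent integer matrix. Let the $A_i$ be these matrices multiplied by $T$. Put $\xi_0=\xi(0)$ and $\iota(x^*)=\xi(q(x^*))$, which is affine and injective in $x^*$.

The polynomial system is triangular, so it has a solution on $[0,T]$ for each measurable switching signal. By uniqueness, its image under $\xi$ is the solution of (1) for the same signal, with time rescaled. Since $\xi$ lists all the coordinates, a) gives $\iota^{-1}(R)=A$.

The same correspondence holds for the convexified systems, whose solutions are uniform limits of rapidly switching ones. This gives the second assertion. ∎

Applying this to the set provided by (E1), we obtain the following theorem.

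**Theorem 1.** *For each $d$ there are nilpotent integer matrices $A_1,\dots,A_m$, a vector $\xi_0$ and an injective affine map $\iota$ on $\mathbb R^{1+d}$ with the following property. A subset of $[0,1]^d$ is a Souslin set if and only if, for some $\lambda$, it equals*

$$\{x\in\mathbb R^d:\ \iota(\lambda,x)\in R\}.$$

*In particular, $R$ is not a Borel set.* ∎

**Theorem 2.** *There is a nonnegative integer polynomial $L(\xi,\xi')$ for which the following question is $\Sigma^1_1$-complete: given rational vectors $\xi_0$ and $\xi_1$, does*

$$\int_0^1L(\xi(s),\xi'(s))\,ds$$

*attain its infimum over the absolutely continuous paths from $\xi_0$ to $\xi_1$?*

*Proof.* Take a $\Sigma^1_1$-complete set $S$, and apply Proposition 1 to $A=\{2^{-j}:j\in S\}$, using (E2). Put

$$L(\xi,\xi')=\prod_{i=1}^m\|\xi'-A_i\xi\|^2,\qquad\xi_1=\iota(2^{-j}).$$

Since $\xi_1\in\overline R$, there are solutions $\xi_n$ of (1) with $\xi_n(1)\to\xi_1$. The paths $\xi_n(s)+s(\xi_1-\xi_n(1))$ have the right end points, and their integrals tend to 0. So the infimum is 0. It is attained if and only if $\xi_1\in R$, that is, if and only if $j\in S$.

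It remains to see that the question is $\Sigma^1_1$. The integral is finite exactly on $W^{1,2m}$, and it is continuous on that space. So a path is a minimizer when it does at least as well as every rational polygonal path with the same end points. This is an arithmetical condition on an element of $W^{1,2m}$. ∎

## References

G. Alberti, M. Csörnyei and D. Preiss. [1]. Structure of null sets in the plane and applications. European Congress of Mathematics, Eur. Math. Soc. (2005), 3-22.

E. Asarin and O. Maler. [1]. Achilles and the Tortoise climbing up the arithmetical hierarchy. J. Comput. System Sci. 57 (1998), 389-398.

J. P. Aubin. [1]. Contingent derivatives of set-valued maps and existence of solutions to nonlinear inclusions and differential inclusions. MRC Technical Summary Report 2044, University of Wisconsin (1980).

J. P. Aubin and A. Cellina. [1]. Differential Inclusions. Springer (1984).

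J. W. Bebernes and J. D. Schuur. [1]. The Ważewski topological method for contingent equations. Ann. Mat. Pura Appl. 87 (1970), 271-279.

H. Becker. [1]. Descriptive set theoretic phenomena in analysis and topology. In Set Theory of the Continuum, Springer (1992), 1-25.

D. Bothe. [1]. Existence and qualitative theory for nonlinear accretive evolutions with Carathéodory forcing. arXiv:2608.18338 (2026).

O. Bournez. [1]. Achilles and the Tortoise climbing up the hyper-arithmetical hierarchy. Theoret. Comput. Sci. 210 (1999), 21-71.

A. Bressan. [1]. Solutions of lower semicontinuous differential inclusions on closed sets. Rend. Sem. Mat. Univ. Padova 69 (1983), 99-107.

F. H. Clarke, Yu. S. Ledyaev and M. L. Radulescu. [1]. Approximate invariance and differential inclusions in Hilbert spaces. J. Dynam. Control Systems 3 (1997), 493-518.

A. F. Filippov. [1]. The existence of solutions of generalized differential equations. Math. Notes 10 (1971), 608-611.

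G. Haddad. [1]. Monotone trajectories of differential inclusions and functional differential inclusions with memory. Israel J. Math. 39 (1981), 83-100.

D. Harel. [1]. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. J. ACM 33 (1986), 224-248.

A. S. Kechris. [1]. Classical Descriptive Set Theory. Springer (1995).

A. J. Krener. [1]. Bilinear and nonlinear realizations of input-output maps. SIAM J. Control 13 (1975), 827-834.

Yu. V. Matiyasevich. [1]. Hilbert's Tenth Problem. MIT Press (1993).

Y. N. Moschovakis. [1]. Descriptive Set Theory, second edition. Amer. Math. Soc. (2009).

M. Nagumo. [1]. Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen. Proc. Phys.-Math. Soc. Japan 24 (1942), 551-559.

E. D. Sontag. [1]. Universal nonsingular controls. Systems Control Lett. 19 (1992), 221-224.

H. J. Sussmann. [1]. The "bang-bang" problem for certain control systems in $GL(n,\mathbb R)$. SIAM J. Control 10 (1972), 470-476.
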